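# Exact Peak Estimation of Time Delay Systems using Anchored Occupation Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a Linear Program (LP) in measures on finite-dimensional sets whose value equals the peak of a state function along the trajectories of a Delay Differential Equation (DDE). Miller, Korda, Magron and Sznaier bounded this peak by an occupation-measure LP and conjectured that their bound is exact under a convexity condition. The conjecture is shown to fail for a scalar linear equation. Their LP is then strengthened to a hierarchy whose level $k$ couples $2k$ samples of the state. The gap decays factorially in $k$, and it vanishes without any convexity at $k=N$, where $N$ is the number of delay intervals in the horizon. Among relaxations built from samples of the state, the count $2N$ is optimal, and the factorial rate is optimal up to the constant in the exponent. For polynomial data, the associated Semidefinite Programs (SDPs) converge to the true peak. Exactness extends to commensurate delays and to uncertain time-varying delays.

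## 1 Introduction

This paper studies the largest value that a function $p$ takes along the solutions of a DDE with state set $X\subset\mathbb R^n$, delay $\tau$, horizon $T>\tau$ and history class $\mathcal H$:
$$
\begin{aligned}
P^*=\ &\sup_{t^*\in[0,T],\ x_h\in\mathcal H}\ p(x(t^*\mid x_h)),\\
&\dot x(t)=f(t,x(t),x(t-\tau))\ \text{ on }[0,T],\qquad x=x_h\ \text{ on }[-\tau,0].
\end{aligned}\tag{1}
$$

Without delay, such problems are equivalent to LPs in occupation measures under standard hypotheses [2, 3]. Miller, Korda, Magron and Sznaier [1] introduced an LP for (1), with value $p^*$. They proved that $p^*\ge P^*$ [1, Theorem 3.2] and that the moment-Sum of Squares (SOS) hierarchy converges to $p^*$ [1, Theorem 4.3]. They conjectured that $p^*=P^*$ when the sets $f(t,x_0,X)$ are convex [1, Conjecture 3.1], and they left time-varying delays as an open problem. We are not aware of an earlier resolution of either question.

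Exact Young-measure relaxations for delayed controls are studied in [4, 5]. These relax the input and keep the nonlinear state equation. For variational problems in several variables, occupation measures can have a gap [6]. Absence of a gap is known for quasi-dissipative evolution equations, using measures on function spaces [7], and for semilinear parabolic equations [8].

Several earlier ideas are used here. Stacking the delay intervals into a boundary value problem is the method of steps, used in optimal control by Guinn [9]. Storing an earlier state as a constant coordinate is also standard, and [10] discusses it for discrete-time occupation measures. The lower bounds adapt Tseitin's parity contradictions [11], the local distributions of Sherali and Adams [12], and the evasion argument of Seymour and Thomas [13]. The SDP rate follows the approximation scheme of [14, 15].

With $N=\lceil T/\tau\rceil$, the new results are:

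- A scalar linear counterexample to the conjecture for every $T>\tau$, with $p^*/P^*$ exponentially large in $T/\tau$.
- LPs with values $P^*=q_N^*\le\dots\le q_1^*\le p^*$, and an explicit bound on $q_k^*-P^*$ that decays factorially for Lipschitz $p$.
- SDPs that converge to $P^*$, at a polynomial rate when the history constraint is a cylinder.
- Matching lower bounds for relaxations built from samples of the state.
- Exact LPs for commensurate delays and for uncertain delays with $|\dot\tau|\le B<1$.

Section 2 fixes notation and recalls the LP of [1]. Section 3 gives the counterexample, the new LPs and the main theorem. Section 4 treats the SDPs. Section 5 constructs the examples behind the lower bounds. Section 6 covers other delay structures, and Section 7 concludes. Appendix A proves the SDP rate.

## 2 Preliminaries

### 2.1 Notation

The tuple $(a_i,\dots,a_j)$ is written $a_{i:j}$ and is empty if $j<i$. Norms are Euclidean. The cone of finite nonnegative Borel measures on $K$ is $\mathcal M_+(K)$, and $\langle v,\mu\rangle=\int v\,d\mu$. The $x$-marginal of $\mu$ is $\pi^x_\#\mu$, and $\lambda_I$ is Lebesgue measure on $I$. Test functions of class $C^1$ are defined on the whole ambient space. The modulus of continuity of $p$ is
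$$\omega_p(\delta)=\sup\{|p(x)-p(x')|: x,x'\in X,\ |x-x'|\le\delta\}.$$

### 2.2 Time Delay Systems

As in [1], a history is Piecewise Continuous (PC) if $[-\tau,0)$ splits into finitely many intervals $[t_l,t_{l+1})$ on which it is continuous. The class $\mathcal H$ is *graph-constrained* by $H_0\subset[-\tau,0]\times X$ if it consists of all PC histories with graph in $H_0$. Write $H(t)=\{x:(t,x)\in H_0\}$ and $X_0=H(0)$. The value $x_h(0)$ may be any point of $X_0$.

### 2.3 Occupation Measures

The LP of [1] uses nonnegative measures $\mu_h$ on $H_0$, $\mu_0$ on $X_0$, $\mu_p$ and $\nu$ on $[0,T]\times X$, $\bar\mu_0$ on $[0,T-\tau]\times X^2$, and $\bar\mu_1$ on $[T-\tau,T]\times X^2$. Put $\bar\mu=\bar\mu_0+\bar\mu_1$, and let $S^\tau_\#$ shift time forward by $\tau$. The program is
$$
\begin{aligned}
p^*=\ &\sup\ \langle p,\mu_p\rangle,\qquad \langle1,\mu_0\rangle=1,\qquad \pi^t_\#\mu_h=\lambda_{[-\tau,0]},\\
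&\langle v,\mu_p\rangle=\langle v(0,\cdot),\mu_0\rangle+\langle\partial_tv+f\cdot\nabla_{x_0}v,\bar\mu\rangle\qquad\forall\, v(t,x_0)\in C^1,\\
&\pi^{tx_1}_\#\bar\mu+\nu=S^\tau_\#(\mu_h+\pi^{tx_0}_\#\bar\mu_0).
\end{aligned}\tag{2}
$$

The following form of the superposition principle turns measures into curves.

**Lemma 2.1.** *Let $K$ be a compact set of points $(s,\xi,w)$ with $s\in[0,\tau]$, and let $F$ be continuous on $K$. Suppose that $\mu\in\mathcal M_+(K)$ and compactly supported probability measures $\alpha^\pm$ satisfy*
$$\langle v(\tau,\cdot),\alpha^+\rangle-\langle v(0,\cdot),\alpha^-\rangle=\langle\partial_sv+F\cdot\nabla_\xi v,\mu\rangle\qquad\forall\, v(s,\xi)\in C^1.$$
*Then there is a random Lipschitz curve $\xi(\cdot)$ with $\xi(0)\sim\alpha^-$ and $\xi(\tau)\sim\alpha^+$ such that, almost surely,*
$$\dot\xi(s)\in\operatorname{conv}\{F(s,\xi(s),w):(s,\xi(s),w)\in K\}\quad\text{for a.e. }s.$$

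*Proof.* Test functions of $s$ alone give $\pi^s_\#\mu=\lambda_{[0,\tau]}$. Disintegrate $\mu=\mu(dw\mid s,\xi)\,\alpha_s(d\xi)\,ds$, and put $\bar F(s,\xi)=\int F\,\mu(dw\mid s,\xi)$. Then $\alpha_s$ solves the continuity equation with the bounded Borel field $\bar F$. It has a narrowly continuous version [16, Lemma 8.1.2], whose endpoints are $\alpha^\pm$ by the hypothesis.

By [16, Theorem 8.2.1], such a solution is the family of time marginals of a random integral curve of $\bar F$. The vector $\bar F(s,\xi)$ lies in the stated convex hull for $\alpha_s(d\xi)\,ds$-almost every point. Fubini's theorem finishes the proof. ∎

## 3 Peak Measure Program

This section shows that (2) has a gap and constructs a hierarchy that closes it.

### 3.1 Assumptions

- **A1** The set $X$ is compact with diameter $D$, and $0<\tau<T$.
- **A2** The map $f$ is Lipschitz on $[0,T]\times X^2$, with constant $L_0$ in the current state and $L_1$ in the delayed state.
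- **A3** Trajectories with histories in $\mathcal H$ remain in $X$ on $[0,T]$.
- **A4** The function $p$ is continuous.
- **A5** The class $\mathcal H$ is graph-constrained by a compact $H_0$ with nonempty slices, and it is $L^1$-dense among the measurable selections of $H(\cdot)$.

The density in A5 holds, by step-function approximation, whenever $H(t)=h(t)+Y$ with $h$ continuous and $Y$ compact. This covers cylinders and single continuous histories. The work [1] does not assume density, and it uses a weaker nonreturn condition in place of A3. Remark 1 treats trajectories that leave $X$.

Where needed, $f$ is extended to a bounded Lipschitz map on $\mathbb R^{1+2n}$.

**Lemma 3.1.** *Assume A1–A5. Let $b\le\tau$, and let $y:[0,b]\to X$ be Lipschitz with $y(0)\in X_0$ and $\dot y(t)\in\operatorname{conv}f(t,y(t),H(t-\tau))$ a.e. Then $y$ is a uniform limit on $[0,b]$ of trajectories with histories in $\mathcal H$.*

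*Proof.* The multifunction $f(t,y,H(t-\tau))$ is bounded, compact-valued, measurable in $t$ and Lipschitz in $y$. For such multifunctions, the Filippov–Ważewski theorem states that each solution of the convexified inclusion is a uniform limit of solutions of the original inclusion with the same initial point. By Filippov's selection lemma, these solutions are generated by measurable selections of $H$. Both results are in [17, Chapter 2]. Assumption A5 and Grönwall's inequality allow the selections to be replaced by PC histories. ∎

### 3.2 Relaxation Gap

**Theorem 3.2.** *Conjecture 3.1 of [1] is false for every $T>\tau>0$. Take*
$$\dot x(t)=-\frac{x(t-\tau)}{4\tau},\qquad H_0=[-\tau,0]\times[-1,1],\qquad p(x)=x^2,$$
*and let $X$ be a sufficiently large interval. Then A1–A5 hold, the sets $f(t,x_0,X)$ are convex, and*
$$P^*=\tfrac{25}{16},\qquad p^*\ge e^{2(T-\tau)/(5\tau)}P^*.$$

*Proof.* Every trajectory satisfies $|x|\le5/4$ on $[-\tau,\tau]$. Equality holds at time $\tau$ if $x_h=-1$ on $[-\tau,0)$ and $x_h(0)=1$. Suppose that $|x|$ first reaches a level $M>5/4$ at a time $t>\tau$. Then $|x(t)-x(t-\tau)|\le M/4$, so $x(t-\tau)$ has the sign of $x(t)$. Hence $|x|$ has negative derivative at $t$, which contradicts the choice of $t$. Thus $P^*=25/16$.

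Let $\zeta$ solve $\dot\zeta(t)=+\zeta(t-\tau)/(4\tau)$ with history $1$, and take $X\supset[-\zeta(T),\zeta(T)]$. The function $\zeta$ is nondecreasing, so $\zeta(t)\le\frac54\zeta(t-\tau)$ and $\dot\zeta\ge\zeta/(5\tau)$ for $t\ge\tau$. Therefore $\zeta(T)\ge\frac54e^{(T-\tau)/(5\tau)}$.

Let $\bar\mu$ be the average of the occupation measures on $[0,T]$ of the two curves
$$(t,x_0,x_1)=(t,\ \pm\zeta(t),\ \mp\zeta(t-\tau)).$$
Put $\mu_0=\frac12(\delta_1+\delta_{-1})$, $\mu_h=\lambda_{[-\tau,0]}\otimes\mu_0$, $\mu_p=\frac12\sum_\pm\delta_{(T,\pm\zeta(T))}$ and $\nu=0$. Each curve satisfies $\dot x_0=-x_1/(4\tau)$, which gives the second line of (2). The last line holds because the average is symmetric in the sign. The objective is $\zeta(T)^2$. ∎

In this example each curve uses the past of the other. The construction below prevents this by making each curve carry some of its own past values.

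### 3.3 Measure-Valued Solution

Put $t_j(s)=(j-1)\tau+s$ for $s\in[0,\tau]$. Given a trajectory and a stopping time $\theta$, let $\bar x(t)=x(\min(t,\theta))$. Define *segments*, *anchors* and *switches* by
$$y_j(s)=\bar x(t_j(s)),\qquad a_j=\bar x(j\tau),\qquad u_j(s)=\mathbf 1_{t_j(s)<\theta}.$$
Then $y_0$ is the history, and for $j=1,\dots,N$,
$$\dot y_j=u_jf(t_j,y_j,y_{j-1}),\qquad y_j(0)=a_{j-1},\qquad y_j(\tau)=a_j.\tag{3}$$

Fix a level $k\in\{1,\dots,N\}$. For $i=k,\dots,N$, *window $i$* follows the segments $i-k+1,\dots,i$. Its state and input are
$$\xi=(\theta,\ a_{i-k+1:i-1},\ y_{i-k+1:i}),\qquad w=(y_{i-k},\ u_{i-k+1:i}).$$
Together they contain $2k$ samples of the DDE state. By (3), the initial and final values of $\xi$ are
$$\xi^-=(\theta,\ a_{i-k+1:i-1},\ a_{i-k:i-1}),\qquad \xi^+=(\theta,\ a_{i-k+1:i-1},\ a_{i-k+1:i}).$$

Let $R_i=[0,T]\times X^{k+1}$, with coordinates $(\theta,a_{i-k:i})$. Let $K_i$ be the set of $(s,\xi,w)$ with $s\in[0,\tau]$, $\theta\in[0,T]$, all $a_j,y_j\in X$, and
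$$0\le u_j\le1,\qquad u_j(\theta-t_j)\ge0,\qquad(1-u_j)(t_j-\theta)\ge0.\tag{4}$$
These inequalities force $u_j=\mathbf 1_{t_j<\theta}$ whenever $t_j\ne\theta$. The unknowns are occupation measures $\mu_i\in\mathcal M_+(K_i)$ and anchor measures $\rho_i\in\mathcal M_+(R_i)$. They obey constraints of the same three kinds as in [1].

#### 3.3.1 History-Validity

In the first window, the condition $(s-\tau,y_0)\in H_0$ is added to the definition of $K_k$, and $a_0\in X_0$ is added to that of $R_k$. The mass is normalized by
$$\langle1,\rho_k\rangle=1.\tag{5}$$

#### 3.3.2 Liouville

Let $\mathcal L_iv=\partial_sv+\sum_{j=i-k+1}^iu_jf(t_j,y_j,y_{j-1})\cdot\nabla_{y_j}v$. Each window must satisfy
$$\langle v(\tau,\xi^+)-v(0,\xi^-),\rho_i\rangle=\langle\mathcal L_iv,\mu_i\rangle\qquad\forall\, v(s,\xi)\in C^1.\tag{6}$$

#### 3.3.3 Consistency

Neighboring windows must agree where they overlap. With $\pi^\cap$ the projection onto the variables that the two measures have in common,
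$$\pi^\cap_\#\rho_i=\pi^\cap_\#\rho_{i+1},\qquad\pi^\cap_\#\mu_i=\pi^\cap_\#\mu_{i+1},\qquad k\le i<N.\tag{7}$$

### 3.4 Measure Program

The level-$k$ LP is
$$q_k^*=\sup\ \langle p(a_N),\rho_N\rangle\quad\text{subject to (5)–(7)}.\tag{8}$$

**Theorem 3.3.** *Under A1–A5, $P^*\le q_N^*\le q_{N-1}^*\le\dots\le q_1^*\le p^*$.*

*Proof.* A stopped trajectory gives a feasible point with objective $p(x(\theta))$. Namely, take $\rho_i$ to be the Dirac measure at $(\theta,a_{i-k:i})$ and $\mu_i$ to be the occupation measure of $(\xi(s),w(s))$. Hence $P^*\le q_N^*$.

The variables of each level-$k$ window occur in one or two level-$(k+1)$ windows. If they occur in two, the corresponding marginals agree by (7). These marginals inherit the supports, (5) and (6). They satisfy (7) because two neighboring level-$k$ windows lie in a single level-$(k+1)$ window. Hence $q_{k+1}^*\le q_k^*$.

Now let $k=1$. Push each $\mu_i$ forward to the variables $(t,\theta,x_0,x_1)=(t_i(s),\theta,y_i,y_{i-1})$, and let $\hat\mu$ be the sum. Test functions of $(s,\theta)$ in (6) show that $\pi^{t\theta}_\#\hat\mu=\lambda_{[0,N\tau]}\otimes\pi^\theta_\#\rho_1$. In particular, $\{t=\theta\}$ is a null set.

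Let $\bar\mu$ be the $(t,x_0,x_1)$-marginal of $\hat\mu$ restricted to $\{t<\theta\}$, and split it at $T-\tau$. Let $\mu_h$, $\mu_0$ and $\mu_p$ be the images of $\mu_1$, $\rho_1$ and $\rho_N$ under $(s-\tau,y_0)$, $a_0$ and $(\theta,a_N)$, respectively. The first line of (2) holds, and the objective is unchanged.

Apply (6) to $v(m_\varepsilon(t_i(s),\theta),y_i)$, where
$$m_\varepsilon(t,\theta)=\tfrac12\Big(t+\theta-\sqrt{(t-\theta)^2+\varepsilon}\Big),$$
and sum over $i$. The boundary terms telescope by (7). Dominated convergence as $\varepsilon\to0$ gives the second line of (2).

On $\{t<\tau\}$, the measure $\pi^{tx_1}_\#\bar\mu$ is dominated by $S^\tau_\#\mu_h$. On $\{\tau<t<N\tau\}$, (7) shows that $\pi^{t\theta x_1}_\#\hat\mu$ is the shift of $\pi^{t\theta x_0}_\#\hat\mu$. Since $t<\theta$ implies $t-\tau<\min(\theta,T-\tau)$, the measure $\pi^{tx_1}_\#\bar\mu$ is dominated there by $S^\tau_\#\pi^{tx_0}_\#\bar\mu_0$. The difference defines $\nu\ge0$, so $q_1^*\le p^*$. ∎

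The main result bounds the gap at every level.

**Theorem 3.4.** *Under A1–A5, for $1\le k\le N$,*
$$0\le q_k^*-P^*\le\omega_p(\Delta_k),\qquad \Delta_k=2D\,(N-k)\,e^{L_0\tau/2+(L_0+L_1)T}\,\frac{(L_1\tau/2)^k}{k!}.\tag{9}$$
*In particular, $q_N^*=P^*$.*

*Proof.* Fix a feasible point of (8).

*Step 1: curves in each window.* Apply Lemma 2.1 to window $i$, with $\alpha^\pm$ the images of $\rho_i$ under $\xi^\pm$. This gives a random constant $\theta$ and random Lipschitz curves $y_j^i$ in $X$. Put $u_j=\mathbf 1_{t_j<\theta}$. For almost every $s$,
$$
\begin{aligned}
\dot y_j^i&=u_jf(t_j,y_j^i,y_{j-1}^i),&&i-k+1<j\le i,\\
\dot y_j^i&\in u_j\operatorname{conv}f(t_j,y_j^i,Y_i),&&j=i-k+1,
\end{aligned}\tag{10}
$$
where $Y_k=H(s-\tau)$ and $Y_i=X$ for $i>k$. The anchors in $\xi$ are constant along each curve. The forms of $\xi^\pm$ therefore give $y_j^i(\tau)=y_{j+1}^i(0)$ almost surely, for $i-k+1\le j<i$.

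*Step 2: gluing.* By (7), the vector $(\theta,y^i_{i-k+1:i}(\tau))$ has the same law as $(\theta,y^{i+1}_{i-k+2:i+1}(0))$. Sample the windows in order, each from its conditional law given that its initial vector equals the preceding final vector. This preserves the law of every window.

All windows now share one $\theta$. By Step 1 and induction on $i$, there are random points $A_0,\dots,A_N$ such that
$$y_j^i(0)=A_{j-1},\qquad y_j^i(\tau)=A_j\tag{11}$$
for every segment $j$ of every window $i$. Moreover $A_0\in X_0$, and the objective equals $\mathbb E\,p(A_N)$. Fix a realization for which these properties hold.

*Step 3: neighboring windows nearly agree.* Let $i>k$. Put $e_0=D$ and
$$e_l(s)=|y^i_{i-k+l}(s)-y^{i-1}_{i-k+l}(s)|,\qquad1\le l\le k-1.$$
By (10) and A2, $|\dot e_l|\le L_0e_l+L_1e_{l-1}$ almost everywhere. For $l=1$ this uses only that both delayed arguments lie in $X$. By (11), $e_l(0)=e_l(\tau)=0$ for $l\ge1$. Hence
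$$e_l(s)\le L_1\int_0^se^{L_0(s-s')}e_{l-1}(s')\,ds',$$
and induction gives $e_l(s)\le De^{L_0s}(L_1s)^l/l!$. Running the argument backward from $\tau$ gives the same bound with $\tau-s$ in place of $s$. Using each bound on one half of the interval,
$$L_1\int_0^\tau e_{k-1}\,ds\le\delta_k:=2De^{L_0\tau/2}\frac{(L_1\tau/2)^k}{k!}.\tag{12}$$

*Step 4: comparison with a trajectory.* Define $\tilde x(t_j(s))=y_j^{\max(j,k)}(s)$ for $j=1,\dots,N$. By (11), this is a Lipschitz path in $X$. It is constant after $\theta$, so $\tilde x(\theta)=A_N$.

For $\tau<t<\theta$, consider the residual $\dot{\tilde x}(t)-f(t,\tilde x(t),\tilde x(t-\tau))$. It vanishes on segments $2,\dots,k$. On a segment $i>k$, its norm is at most $L_1e_{k-1}$, with $e_{k-1}$ formed from windows $i$ and $i-1$. By (12), its $L^1$ norm is at most $(N-k)\delta_k$.

Given $\varepsilon>0$, Lemma 3.1 provides $x_h\in\mathcal H$ such that $E(t)=|\tilde x(t)-x(t\mid x_h)|\le\varepsilon$ on $[0,\min(\tau,\theta)]$. Both paths stay in $X$, by A3. For $0\le t\le\theta$ it follows that
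$$E(t)\le\varepsilon+(N-k)\delta_k+(L_0+L_1)\int_0^tE(t')\,dt'.$$
Grönwall's inequality gives $E(\theta)\le\Delta_k+\varepsilon e^{(L_0+L_1)T}$. Thus $A_N$ lies within $\Delta_k$ of the closure of the reachable set, on which $p\le P^*$. Hence $p(A_N)\le P^*+\omega_p(\Delta_k)$. Taking expectations proves (9). ∎

**Remark 1.** Suppose that A3 is dropped and trajectories are counted only until they leave $X$. The proof of Theorem 3.3 is unchanged. If the sets $f(t,x_0,H(t-\tau))$ are convex for $t\le\tau$ and measurable histories are admitted, then $q_N^*=P^*$ still holds, and density in A5 is not needed. Indeed, for $k=N$ the path $\tilde x$ is then itself a trajectory in $X$ up to time $\theta$, by Filippov's selection lemma.

**Remark 2.** For an exponentially stable linear time-invariant DDE, variation of constants can replace Grönwall's inequality in Step 4. The factor $(N-k)e^{(L_0+L_1)T}$ in (9) then becomes a constant independent of $T$.

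## 4 Peak Moment Program

This section applies the moment-SOS hierarchy [18] to (8).

### 4.1 Moment Program

Two further assumptions are used.

- **A6** The sets $X$, $X_0$ and $H_0$ are compact and basic semialgebraic.
- **A7** The maps $f$ and $p$ are polynomial.

The sets $K_i$ and $R_i$ are then basic semialgebraic. Add a redundant ball constraint to each. The order-$d$ SDP replaces $\mu_i,\rho_i$ by linear functionals $\mathbf L_{\mu_i},\mathbf L_{\rho_i}$ on polynomials of degree at most $2d$, with positive semidefinite moment and localizing matrices. It imposes (5)–(7) for all polynomial test functions whose terms have degree at most $2d$. Its value is denoted $q_{k,d}^*$.

**Theorem 4.1.** *Under A1–A7, $q_{k,d}^*\downarrow q_k^*$ as $d\to\infty$. In particular, $q_{N,d}^*\downarrow P^*$. If $H_0=[-\tau,0]\times X_0$, there are $C,c>0$, depending on the data, such that*
$$0\le q_{N,d}^*-P^*\le Cd^{-c}\qquad\text{for all large }d.$$

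*Proof.* The values decrease in $d$ and are at least $q_k^*$. Constraints (5) and (7) give $\mathbf L_{\rho_i}(1)=1$, and $v=s$ in (6) gives $\mathbf L_{\mu_i}(1)=\tau$. The ball constraints then bound each pseudo-moment uniformly in $d$.

A diagonal subsequence of near-optimal solutions converges to functionals that are nonnegative on the full quadratic modules. By Putinar's theorem, these are integration against measures on $K_i$ and $R_i$. The measures satisfy (5)–(7), because polynomials are $C^1$-dense on cubes. Hence $\lim_dq_{k,d}^*\le q_k^*$. The rate is proved in Appendix A. ∎

### 4.2 Computational Complexity

Level $k$ has $N-k+1$ windows, and its largest moment matrices have size $\binom{2kn+k+2+d}{d}$. At fixed $k$ and $d$, the SDP therefore grows linearly with the horizon. For fixed data with cylindrical $H_0$, Theorem 4.1 gives an upper bound within $\varepsilon$ of $P^*$ from an SDP of size polynomial in $1/\varepsilon$.

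## 5 Lower-Bound Examples

This section shows that a different choice of sample times cannot improve the sample count or the order of the exponent in Theorem 3.4. Throughout, $\tau=1$ and $T=N\ge2$.

### 5.1 Local Solutions

The following definition imposes the three kinds of constraints on all sets of at most $m$ times at once.

**Definition 5.1.** An *$m$-local solution* is a family of probability laws $\eta_S$ on $X^S$, indexed by the sets $S\subset[-1,N]$ with $|S|\le m$ and measurable in the sample times, with the following properties. Here $\mathbb E$ denotes expectation under these laws.

- *History-Validity.* If $t\in S$ and $t\le0$, then $x(t)\in H(t)$ almost surely.
- *Consistency.* If $S'\subset S$, then $\eta_{S'}$ is the marginal of $\eta_S$.
- *Liouville.* Let $\mathsf t_1,\dots,\mathsf t_l:[s_0,s_1]\to[-1,N]$ be distinct affine maps, with the nonconstant ones taking values in $[0,N]$. Let $S'(s)$ be the set of their values. Form $S(s)$ by adding $\mathsf t_i(s)-1$ for each nonconstant map. If $|S(s)|\le m$ for all $s$, then every $C^1$ function $v=v(s,x(\mathsf t_1),\dots,x(\mathsf t_l))$ satisfies
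$$\mathbb E\,v\Big|_{s_0}^{s_1}=\int_{s_0}^{s_1}\mathbb E\Big[\partial_sv+\sum_{i:\,\dot{\mathsf t}_i\ne0}\dot{\mathsf t}_i\,f(\mathsf t_i,x(\mathsf t_i),x(\mathsf t_i-1))\cdot\nabla_iv\Big]ds.\tag{13}$$

The *value* of the family is $\mathbb E\,p(x(N))$.

Consider any relaxation whose measures are time averages of laws of at most $m$ samples, and whose constraints follow from these three properties. Its bound is at least the value of every $m$-local solution. Program (2) is such a relaxation with $m=2$. Program (8) is one with $m=2k$, as is seen by taking $\theta=N$ and all $u_j=1$. By Theorem 3.4, every $2N$-local solution therefore has value at most $P^*$.

Identity (13) is additive in the interval, which gives a *locality test*. It suffices that, near each $s$, the expectations in (13) agree with those of one random path that has finitely many realizations and solves the DDE near the moving times.

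### 5.2 A Carrier Signal

Call $[j-1,j]$ *row $j$*, and call $t\bmod1$ the *phase* of $t$. Take finitely many disjoint open intervals $J_e\subset(0,1)$ of length $\delta$, called *columns*. Assign to each column two rows $j_e<j_e'$ in $\{1,\dots,N\}$. Put $\sigma_{ej}=1$ for $j=j_e$, $\sigma_{ej}=-1$ for $j=j_e'$, and $\sigma_{ej}=0$ otherwise.

**Lemma 5.1.** *There are continuous solutions $c_e$ of $\dot c(t)=c(t-1)$ and a function $g\in C^1(\mathbb R)$ such that:*

1. *$|c_e|\le1$ on $[-1,0]$, and $c_e$ vanishes at phases outside $J_e$;*
2. *$g$ vanishes outside the intervals $j-1+J_e$ with $\sigma_{ej}\ne0$, and $\int_{j-1}^jgc_e=\sigma_{ej}$;*
3. *$\int_0^Ngc=0$ for every solution $c$ with bounded history;*
4. *$\|g\|_\infty\le4M^{N+1}$, where $M=2(3N+4)^2/\delta$.*

*Proof.* On $J_e=(\alpha,\alpha+\delta)$, let $\psi_e$ be a multiple of $((s-\alpha)(\alpha+\delta-s))^{2N+2}$. Extend it by zero, and normalize it by $\|\psi_e^{(N)}\|_\infty=1$. Put $\phi_e=\psi_e^{(N)}/\|\psi_e^{(N)}\|_{L^2}^2$. For $s\in[0,1]$, define
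$$c_e(j-1+s)=\psi_e^{(N-j)}(s)\quad(0\le j\le N),$$
$$g(j-1+s)=(-1)^j\sum_e\sigma_{ej}\phi_e^{(j)}(s)\quad(1\le j\le N),$$
with $g=0$ elsewhere. Item 1 is immediate. For any solution $c$, integrating by parts $j$ times gives
$$(-1)^j\int_0^1\phi_e^{(j)}(s)\,c(j-1+s)\,ds=\int_0^1\phi_e(s)\,c(s-1)\,ds.$$
This proves item 2. It also proves item 3, because $\sum_j\sigma_{ej}=0$.

On $J_e$, the function $\psi_e^{(N)}$ is a polynomial of degree $3N+4$. Markov's inequality bounds its $j$-th derivative by $M^j$. In particular, $|\psi_e^{(N)}|\ge1/2$ on an interval of length $1/M$, so its squared $L^2$ norm is at least $1/(4M)$. Item 4 follows. ∎

Every solution of $\dot c(t)=c(t-1)$ with history in $[-1,1]$ satisfies $|c|\le2^j$ on row $j$, by induction.

### 5.3 Number of Samples Needed for Exactness

**Theorem 5.2.** *For every $N\ge2$ and $\varepsilon>0$, there is an instance with $n=3$ that satisfies A1–A7, has convex sets $f(t,x_0,X)$, and has $P^*\le\varepsilon$, but admits a $(2N-1)$-local solution of value $1=\max_Xp$. In particular, $q_k^*=1$ for all $k<N$.*

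*Proof.* *The system.* Divide $(0,1)$ into $8N^2$ equal open blocks. Divide each block into $\binom N2$ columns, one for each pair of rows, and apply Lemma 5.1.

Polynomials are dense in every closed affine subspace of finite codimension of $C([0,N])$. Hence there is a polynomial $\tilde g$ with $\int_{j-1}^j\tilde gc_e=\sigma_{ej}$ for all $e,j$, and $|\tilde g-g|\le1/(4N2^N)$ on $[0,N]$. For $x=(c,z)\in\mathbb R\times\mathbb C$ and $\Lambda>0$, take
$$\dot c(t)=c(t-1),\qquad\dot z(t)=\big(\Lambda+\mathrm i\pi\tilde g(t)c(t)\big)z(t),\qquad p=-e^{-\Lambda N}\operatorname{Re}z.$$
Let $X_0=[-1,1]\times\{1\}$, $H_0=[-1,0]\times X_0$ and $X=\{|c|\le2^N,\ |z|\le e^{\Lambda N}\}$. The stated assumptions hold, and
$$z(t)=\exp\Big(\Lambda t+\mathrm i\pi\int_0^t\tilde gc\Big).$$

By item 3 of Lemma 5.1, $|\int_0^N\tilde gc|\le1/4$. There is therefore an $h>0$, independent of the history and of $\Lambda$, such that $\operatorname{Re}z\ge0$ on $[N-h,N]$. Thus $P^*\le e^{-\Lambda h}\le\varepsilon$ for large $\Lambda$.

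*Paths with one defect.* Let $c=\sum_e\beta_ec_e$, with independent uniform bits $\beta_e\in\{0,1\}$, and let $z$ be the corresponding solution. Then $z(N)=e^{\Lambda N}$. For $\kappa\in(0,N)$, let $z^\kappa$ equal $z$ up to time $\kappa$ and $-z$ afterward. The path $(c,z^\kappa)$ has an admissible history, solves the DDE away from $\kappa$, and ends with $p=1$.

Call $\kappa$ *hidden from* a finite set $S$ if it lies in a component of $(0,N)\setminus S$ of length at least $1/2$. Such a point exists when $|S|\le2N-1$. It is then also hidden from every subset of $S$.

*Claim.* Let $S'\subset S$ with $|S'|\le2N-2$ and $|S|\le2N-1$. Then the law of $(c|_S,z^\kappa|_{S'})$ is the same for all $\kappa$ hidden from $S'$.

To prove the claim, choose $\kappa'$ in a component $I'$ of $(0,N)\setminus S'$ of length at least
$$\frac N{2N-1}=\frac12+\frac1{4N-2}.$$
Let $I$ be the component containing $\kappa$. If $I=I'$, then $z^\kappa=z^{\kappa'}$ on $S'$.

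Suppose that $I\ne I'$. Their sets of phases overlap in measure at least $1/(4N-2)$. The blocks that contain a phase of $S$ have total length less than $1/(4N)$. Some common phase therefore lies in a block $B$ that contains no phase of $S$. It follows that $j-1+B\subset I$ and $j'-1+B\subset I'$ for two distinct rows $j,j'$.

Let $e$ be the column of $B$ assigned to these rows, and flip $\beta_e$. This preserves the law of the bits and leaves $c|_S$ unchanged. On $S'$, it changes the sign of $z$ exactly at the times between $I$ and $I'$. It thus turns $z^\kappa|_{S'}$ into $z^{\kappa'}|_{S'}$, which proves the claim.

*The local solution.* For $|S|\le2N-1$, let $\kappa(S)$ be the midpoint of the leftmost longest component of $(0,N)\setminus S$. Let $\eta_S$ be the law of $(c,z^{\kappa(S)})|_S$. This family is measurable, satisfies History-Validity, and has value $1$. Consistency follows from the claim, since a proper subset of $S$ has at most $2N-2$ points.

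Identity (13) is trivial if no time moves. Otherwise, for all but finitely many $s$, the $l$ times are distinct and the smallest moving time minus one is not among them. Hence $l\le2N-2$.

The delayed state enters $f$ only through $c$, so the terms of (13) depend only on $(c|_{S(s)},z|_{S'(s)})$. Given $s$, fix $\kappa$ in a component of $(0,N)\setminus S'(s)$ of length strictly greater than $1/2$. This point remains hidden for nearby $s$. By the claim, the expectations there are those of the single path $(c,z^\kappa)$, and the locality test applies. ∎

### 5.4 Sharpness of the Factorial Rate

The preceding example has large Lipschitz constants. The next one keeps $D$, $L_0$ and $L_1$ bounded.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. For every $m\ge2$, some instance satisfying A1–A5, with $n=3$, $N=8m$, $D\le1$, $L_0,L_1\le6$ and $p$ a coordinate function, admits an $m$-local solution of value at least $P^*+m^{-Cm}$.*

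Taking $m=2k$ and using (9), the worst-case gap $q_k^*-P^*$ over such instances is $\exp(-\Theta(k\log k))$ as $k\to\infty$.

*Proof.* Divide $(0,1/3)$ into $\binom N2$ equal columns, one for each pair $e$ of rows. Apply Lemma 5.1 and put $\epsilon=1/(4M^{N+1})$, where now $M=O(N^4)$. Let $\chi$ be the tent function on $[1/3,2/3]$ with height $6$ and integral $1$. Put $b_1=1$ and $b_j=0$ for $j>1$. For $x=(c,r,z)\in\mathbb R^3$, consider
$$
\begin{aligned}
\dot c(t)&=c(t-1),\\
\dot r(t)&=\epsilon g(t)c(t)-\epsilon g(t-1)c(t-1),\\
\dot z(t)&=\epsilon-\sum_{j=1}^N\chi(t-j+1)\operatorname{dist}\big(r(t)-\epsilon b_j,\ 2\epsilon\mathbb Z\big).
\end{aligned}
$$
Take $p=z$, $X_0=[-1,1]\times\{0\}^2$ and $H_0=[-1,0]\times X_0$. Since $\epsilon|g|\le1$, we have $L_0,L_1\le6$.

Along a trajectory, $r(t)=\epsilon\int_{t-1}^tgc$. On the middle third of row $j$ this equals $\epsilon G_j$, where $G_j=\int_{j-1}^jgc$. That row therefore subtracts $\epsilon\operatorname{dist}(G_j-b_j,2\mathbb Z)\le\epsilon$ from $z$. All trajectories stay in $X=[-2^N,2^N]^3$.

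By Lemma 5.1, $\sum_j(G_j-b_j)=-1$. The triangle inequality shows that at least $\epsilon$ has been subtracted from $z$ by time $N-1/3$. Since also $z(t)\le\epsilon t$, we get $P^*\le\epsilon(N-1/3)$.

For a row $\kappa$, choose $\beta$ uniformly among the bit vectors with
$$\sum_{e\ni j}\beta_e\equiv b_j\pmod2\qquad\text{for all }j\ne\kappa.$$
Such vectors exist, because the bit of the pair $\{j,\kappa\}$ can be used to satisfy equation $j$. Summing over all rows shows that the parity equation at $\kappa$ always fails.

Let $x^\kappa$ be the path with $c=\sum_e\beta_ec_e$, the corresponding $r$, and $z(t)=\epsilon\max(t,0)$. Here $G_j=\sum_e\sigma_{ej}\beta_e\equiv b_j\pmod 2$ for $j\ne\kappa$. Hence $x^\kappa$ solves the DDE outside row $\kappa$. Define the closed set
$$Z_\kappa=[\kappa-1,\kappa+1]\cup\bigcup_{e\ni\kappa}(\overline{J_e}+\mathbb Z).$$

Flipping the bit of $e=\{\kappa,\kappa'\}$ maps the law of $\beta$ for $\kappa$ to its law for $\kappa'$. The flip changes $c$ only at phases in $J_e$. It changes $gc$ only in rows $\kappa$ and $\kappa'$, and hence changes $r$ only in these rows and the rows immediately after them. So $x^\kappa$ and $x^{\kappa'}$ have the same law outside $Z_\kappa\cup Z_{\kappa'}$.

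A time lies in at most three intervals $[\kappa-1,\kappa+1]$, and its phase lies in at most two closed columns. It therefore belongs to at most seven sets $Z_\kappa$. Since $N>7m$, every $S$ with $|S|\le m$ avoids some $Z_\kappa$.

Let $\eta_S$ be the law of $x^\kappa|_S$ for any such $\kappa$. This is well defined and satisfies History-Validity and Consistency. The locality test applies because $Z_\kappa$ is closed. The value is $\epsilon N\ge P^*+\epsilon/3$.

Finally, rescale the state by $2^{-N-2}$. This makes $D\le1$, preserves $L_0$ and $L_1$, and leaves a gap of at least $2^{-N-2}\epsilon/3\ge m^{-Cm}$. ∎

## 6 Extensions

This section adapts the exact level $k=N$ to two other delay structures. Assumptions A1–A5 are understood with the enlarged history interval and the new dynamics.

### 6.1 Multiple Time Delays

Consider $\dot x(t)=f(t,x(t),x(t-\tau),\dots,x(t-r\tau))$. In the level-$N$ program, replace the input $y_0$ by $y_{1-r:0}$, with $(t_j(s),y_j)\in H_0$ for $j\le0$. Use $u_jf(t_j,y_j,\dots,y_{j-r})$ in the Liouville operator.

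**Theorem 6.1.** *The value of this LP equals the peak value.*

*Proof.* Stopped trajectories give feasible points as before. Conversely, Lemma 2.1 represents a feasible point by solutions of the convexified stacked system that satisfy $y_j(\tau)=y_{j+1}(0)$. Fix one such solution and its $\theta$.

The proof of Lemma 3.1, applied to the stacked system, approximates this solution uniformly by solutions with the same initial point and PC inputs. These inputs form histories in $\mathcal H$. The concatenated segments solve the DDE up to $\theta$, apart from jumps at multiples of $\tau$ whose total size tends to zero. By Grönwall's inequality, $y_N(\tau)$ is a limit of reachable points. Hence $p(y_N(\tau))$ is at most the peak value. ∎

### 6.2 Uncertain Time-Varying Delays

Let the supremum in (1) also range over all Lipschitz delays $\tau(\cdot)$ with values in $[\underline\tau,\bar\tau]\subset(0,\infty)$ and $|\dot\tau|\le B<1$. Assume A3 for all of these delays. Finding a measure formulation for rate-bounded delays is posed as an open problem in [1, Section 6.3.3].

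Put $N=\lceil T/\underline\tau\rceil$ and use one window with $s\in[0,1]$. The clocks $t_j$ now become states, with rates $r_j$ and anchors $b_j$:
$$\xi=(\theta,a_{0:N},b_{-1:N},t_{0:N},y_{1:N}),\qquad w=(y_0,u_{1:N},r_{0:N}).$$
The coordinates $\theta,a,b$ are constant, and
$$\dot t_j=r_j,\qquad\dot y_j=r_ju_jf(t_j,y_j,y_{j-1}).$$

The supports require $\theta\in[0,T]$, $a_j,y_j\in X$, $a_0\in X_0$, $b_0=0$, $b_j,t_j\in[-\bar\tau,N\bar\tau]$, $(t_0,y_0)\in H_0$, the inequalities (4), and
$$r_1\in[\underline\tau,\bar\tau],\qquad t_j-t_{j-1}\in[\underline\tau,\bar\tau],\qquad(1-B)r_j\le r_{j-1}\le(1+B)r_j\quad(1\le j\le N).\tag{14}$$
The anchor measure $\rho$ is a probability measure in $(\theta,a,b)$. The point $\xi^-$ has $(t_j,y_j)=(b_{j-1},a_{j-1})$ for $j\ge1$ and $t_0=b_{-1}$. The point $\xi^+$ has $(t_j,y_j)=(b_j,a_j)$ for $j\ge1$ and $t_0=b_0$. The LP maximizes $\langle p(a_N),\rho\rangle$ subject to the corresponding equation (6) on $[0,1]$.

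**Theorem 6.2.** *The value of this LP equals the peak over all admissible histories and delays.*

*Proof.* Given a delay, extend it by a constant after $T$. The map $\sigma(t)=t-\tau(t)$ is increasing and bi-Lipschitz. Define $b_0=0$, $b_{j-1}=\sigma(b_j)$, $t_1(s)=sb_1$ and $t_{j-1}(s)=\sigma(t_j(s))$. Then (14) holds almost everywhere and $b_N\ge T$. Each stopped trajectory therefore gives a feasible point with the same objective.

Conversely, apply Lemma 2.1 to a feasible point and fix a realization. The conditions (14) are convex in the rates, so the derivatives $\dot t_j$ satisfy them. Each $t_j$ is thus an increasing bi-Lipschitz map onto $[b_{j-1},b_j]$, and $b_N\ge N\underline\tau\ge T$. Define
$$\tau(t_j(s))=t_j(s)-t_{j-1}(s),\qquad1\le j\le N.$$
At each interior breakpoint $b_j$, both definitions give $b_j-b_{j-1}$. Also $\dot\tau=1-\dot t_{j-1}/\dot t_j\in[-B,B]$. The delay is therefore admissible.

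The path $\tilde x(t_j(s))=y_j(s)$ is Lipschitz and is constant after $\theta$. Up to $\theta$, it satisfies $\dot{\tilde x}\in\operatorname{conv}f(t,\tilde x,H(t-\tau(t)))$ before $b_1$, and it satisfies the DDE after $b_1$. The proof of Lemma 3.1 applies on the first interval, because $t-\tau(t)$ is bi-Lipschitz. Grönwall's inequality for the running maximum of the error then shows that $a_N=\tilde x(\theta)$ is a limit of reachable points. Taking expectations finishes the proof. ∎

## 7 Conclusion

The LP of [1] lets trajectories exchange their pasts, which produces a gap even for scalar linear equations. Anchors remove this gap. Coupling $2k$ samples gives an error that decays factorially in $k$, and $2\lceil T/\tau\rceil$ samples give the exact peak. In the worst case, one sample fewer gives only the trivial bound.

The lower bounds concern relaxations in the sense of Definition 5.1, and they do not cover formulations that use other functionals of the history. Incommensurate delays, the best exponent in Theorem 4.1, and the numerical performance of the hierarchy are not addressed here.

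## Appendix A: Proof of the Convergence Rate

This appendix proves the rate in Theorem 4.1 using two published results.

- **Simultaneous approximation [20].** A $C^2$ function $V$ supported in a fixed cube is within $C\|V\|_{C^2}/r$, in the $C^1$ norm on that cube, of a polynomial of degree at most $r$.
- **Effective Putinar theorem [19, Theorem 1.7, after rescaling].** Fix a description of a basic semialgebraic set that includes a ball constraint. There is a constant $a$ such that a polynomial $G\ge\varepsilon>0$ on the set lies in the quadratic module truncated at degree $C\big((1+\deg G)\|G\|/\varepsilon\big)^a$. Here $\|G\|$ is the maximum norm on a fixed cube containing the ball.

Constants $C$ below depend only on the data. Let $k=N$, so that $\xi=(\theta,a_{1:N-1},y_{1:N})$, and put $W=X_0\times[0,1]^N$. Let $F(s,\xi,w)$ be the vector field of (3), formed with the bounded Lipschitz extension of $f$. It agrees with the polynomial field on $K_N$, since $u_j=0$ there when $t_j>T$. Let $\hat p$ be a bounded Lipschitz extension of $p|_X$.

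*Step 1: a penalized value function.* For $\Lambda\ge1$, put
$$\Phi(\xi)=\hat p(y_N)-\Lambda\sum_{j=1}^{N-1}|y_j-a_j|,\qquad \ell=\sum_{j=1}^N\big[u_j(t_j-\theta)_++(1-u_j)(\theta-t_j)_+\big].$$
The function $\ell$ vanishes on $K_N$. For $s\in[-1,\tau]$, define
$$V(s,\xi)=\sup_{w(\cdot)}\Big[\Phi(\xi(\tau))-\Lambda\int_s^\tau\ell\Big].$$
The supremum is over measurable $W$-valued inputs to $\dot\xi=F$ with $\xi(s)=\xi$, and no state constraints are imposed. Extend $V$ to be constant in $s$ on each side of $[-1,\tau]$.

By Grönwall's inequality and boundedness of $F$, both $|V|$ and the Lipschitz constant of $V$ are at most $C\Lambda$ on any fixed bounded set. Dynamic programming with a constant input gives
$$\partial_sV+F\cdot\nabla_\xi V\le\Lambda\ell\qquad\forall w\in W\tag{15}$$
at every point of differentiability with $-1<s<\tau$. On $R_N$ we have $V(\tau,\xi^+)=p(a_N)$.

*Step 2: the initial value.* Start at $\xi^-$ for a point of $R_N$, and take any input. Concatenate the switches into a function $u(t)$ on $[0,N\tau]$, and put
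$$J=\sum_{j<N}|y_j(\tau)-a_j|,\qquad U=\int_0^{N\tau}|u(t)-\mathbf 1_{t<\theta}|\,dt.$$
Let $x$ solve the DDE with the measurable history $y_0$ and $x(0)=a_0$. By A3 and A5, $\hat p(x(\theta))\le P^*$. The concatenated segments have jumps of total size $J$. Grönwall's inequality up to $\theta$ and boundedness of the extended $f$ afterward give $|y_N(\tau)-x(\theta)|\le C(J+U)$. Moreover,
$$\int_0^\tau\ell=\int_0^{N\tau}|u-\mathbf 1_{t<\theta}|\,|t-\theta|\,dt\ge\frac{U^2}4.$$
The inequality holds because, among densities bounded by $1$ with mass $U$, the integral is smallest for the indicator of an interval centered at $\theta$. For large $\Lambda$ it follows that
$$V(0,\xi^-)\le P^*+\sup_{J,U\ge0}\big[C(J+U)-\Lambda J-\Lambda U^2/4\big]\le P^*+C^2/\Lambda.$$

*Step 3: a polynomial certificate.* For small $\varepsilon$, set $\Lambda=1/\varepsilon$ and $h=\varepsilon^2$. Let $V_h$ be a mollification of $V$ at scale $h$ that averages only over earlier times. On fixed bounded sets,
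$$|V_h-V|\le C\varepsilon,\qquad\|V_h\|_{C^1}\le C\varepsilon^{-1},\qquad\|V_h\|_{C^2}\le C\varepsilon^{-3}.$$
Since $F$ and $\ell$ are Lipschitz in $(s,\xi)$, averaging (15) gives $\mathcal L_NV_h\le C\Lambda h=C\varepsilon$ on $K_N$.

Apply simultaneous approximation after multiplying by a fixed cutoff. This gives a polynomial $v_0$ of degree at most $\lceil\varepsilon^{-4}\rceil$ that is within $C\varepsilon$ of $V_h$ in $C^1$ on a fixed large cube. Put $v=v_0+C'\varepsilon(\tau-s)$ and $\gamma=P^*+C''\varepsilon$. For suitable constants $C'$ and $C''$,
$$
\begin{aligned}
G_1&:=-\mathcal L_Nv\ge\varepsilon&&\text{on }K_N,\\
G_2&:=\gamma-p(a_N)+v(\tau,\xi^+)-v(0,\xi^-)\ge\varepsilon&&\text{on }R_N.
\end{aligned}
$$
With the polynomial $f$ used in $\mathcal L_N$, both $G_1$ and $G_2$ are polynomials of degree $O(\varepsilon^{-4})$ and norm $O(\varepsilon^{-1})$.

*Step 4: the SDP bound.* By the effective Putinar theorem, there is a $c>0$ such that $G_1$ and $G_2$ lie in the order-$d$ quadratic modules whenever $d\ge C\varepsilon^{-1/c}$. For such $d$, every feasible point of the SDP satisfies
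$$0\le\mathbf L_{\mu_N}(G_1)+\mathbf L_{\rho_N}(G_2)=\gamma-\mathbf L_{\rho_N}(p(a_N)),$$
where the equality uses (5) and (6). Thus $q_{N,d}^*\le P^*+C''\varepsilon$. Choosing $\varepsilon$ proportional to $d^{-c}$ completes the proof. ∎
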